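# Critical Recovery Rates for Separable Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing (CS) devices for $D$-dimensional signals often modulate one dimension at a time, so that each measurement vector is a Kronecker product of $D$ patterns. We determine when such *separable* measurements match the recovery rate of unrestricted ones, without assuming any sparsity or tensor structure in the signals. Fix $D\ge2$, and suppose that a compact, convex, symmetric signal class can be recovered with Euclidean error $O(M^{-\alpha})$ from $M$ unrestricted linear measurements. We prove that $M$ separable measurements, designed for the class, attain the same order whenever

$$\alpha>\alpha_D:=\frac{D-2+\sqrt{(D-1)^2+1}}{2(D-1)},$$

and that for each $0<\alpha<\alpha_D$ this fails for some class. In two dimensions the critical rate is $1/\sqrt2$. If the measurements are drawn without knowledge of the class, the critical rate is $1-1/(2D)$, and independent Gaussian or $\pm1$ patterns succeed above it. For arbitrary compact classes, with the rate measured by entropy numbers, the critical rate is $D/2$. Above each critical rate, the bounds have no logarithmic factors and do not depend on the signal size.

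## 1 Introduction

### 1.1 CS and multidimensional signals

CS recovers a signal $x$ from a short vector of linear measurements $y=\Phi x$, using the knowledge that $x$ belongs to a class $F$. The class may be described by compressibility in a basis, by smoothness, by a nuclear norm, or by several such constraints at once. Its difficulty is summarized by the rate at which the best worst-case error decays as the number $M$ of measurements grows.

This benchmark allows *global* measurements, which correlate the signal with arbitrary vectors. For a hyperspectral datacube or a video sequence, global measurements are hard to build. Duarte and Baraniuk [1] proposed Kronecker products as a model for hardware that multiplexes each dimension separately, and studied the resulting recovery rates for signals that are compressible in products of wavelet bases. This raises a question that goes beyond any one signal model: *for which signal classes does separate multiplexing reduce the recovery rate?*

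### 1.2 Separable measurement matrices

We call a vector *separable* if it has the form $u_1\otimes\dots\otimes u_D$, and a matrix separable if all of its rows are. Separable matrices are exactly the row subsets of Kronecker products $\Phi_1\otimes\dots\otimes\Phi_D$. They include the matrices used in [1, Theorem 4.3].

The freedom to select rows is necessary for general classes. A full Kronecker product with $M$ rows has a factor with at most $M^{1/D}$ rows. If a class contains, for each dimension, an ellipsoid with semiaxes $k^{-\alpha}$ supported on one line in that direction, then the full product incurs an error of order at least $M^{-\alpha/D}$.

Separable vectors are still very restricted. For an $n\times\dots\times n$ signal they have $Dn$ parameters rather than $n^D$, and a typical signal is nearly orthogonal to all of them.

### 1.3 Stylized applications

**Hyperspectral imaging.** A spatial modulator followed by a spectral modulator and one photodetector takes separable measurements with $D=2$. Theorem 4.2 shows that random $\pm1$ patterns on the two modulators preserve the recovery rate of any convex symmetric model of datacubes whose rate exceeds $3/4$. The model may couple space and wavelength arbitrarily.

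**Ridge function models.** The closed symmetric convex hull of the half-plane indicators in $L_2([0,1]^2)$ has entropy numbers $O(M^{-3/4})$. For ReLU ridge functions on $[0,1]^3$ with unit directions and bounded offsets, the order is $O(M^{-1})$ [2]. These models do not favor the coordinate axes. Nevertheless, Theorem 4.1 gives separable measurements that recover them with errors $O(M^{-3/4})$ and $O(M^{-1})$.

### 1.4 Contributions

We identify three critical rates. Above each one, separable measurements preserve the rate of every class of the given type. Below it, they do not.

| Signal classes | Measurement design | Critical rate | $D=2$ | $D=3$ |
|---|---|---|---|---|
| Convex, symmetric | Adapted to the class | $\alpha_D$ | $1/\sqrt2$ | $(1+\sqrt5)/4$ |
| Convex, symmetric | Independent of the class | $1-\frac1{2D}$ | $3/4$ | $5/6$ |
| Compact (entropy rate) | Either | $D/2$ | $1$ | $3/2$ |

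In particular, for convex symmetric classes a rate $\alpha\ge1$ is preserved in every fixed dimension. We also find the exact worst-case exponent in the range $1-\frac1{2(D-1)}<\alpha\le\alpha_D$, which for $D=2$ includes all the remaining rates above $1/2$.

The main technical result compares sums of random separable vectors with a global Gaussian vector. It also applies to *projected* patterns, in which the first factor is chosen according to the others. These patterns lower the critical rate from $1-1/(2D)$ to $\alpha_D$.

Section 2 gives definitions and the published results that we use. Section 3 proves the comparison inequality. Sections 4 and 5 treat convex and nonconvex classes. Section 6 discusses related work, and Section 7 lists what remains open.

## 2 Background

### 2.1 Signal classes and recovery rates

Signals belong to $H=\mathbb R^{N_1}\otimes\dots\otimes\mathbb R^{N_D}$ with $D\ge2$. The lengths are finite unless stated otherwise. Infinite lengths give $\ell_2(\mathbb N^D)\cong L_2([0,1]^D)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathbb B$ for the Euclidean unit ball. Positive constants $c,C$ depend only on $D$ and $\alpha$ and may change from line to line.

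A *class* is a nonempty compact subset of $H$. A *convex class* is also convex and symmetric about $0$. For a convex class, set

$$\operatorname{rad}(F,\Phi)=\max\{\|x\|:x\in F,\ \Phi x=0\}.$$

The best worst-case error of any decoder lies between $\operatorname{rad}(F,\Phi)$ and twice this value. The *Gelfand width* $c_M(F)$ is the infimum of $\operatorname{rad}(F,\Phi)$ over all matrices with $M$ rows. We denote by $s_M(F)\ge c_M(F)$ the infimum over separable matrices with $M$ rows. The *entropy number* $e_k(F)$ is the least radius at which $2^k$ balls cover $F$.

**Definition 2.1** *A convex class has* rate $\alpha$ *if $c_k(F)\le(k+1)^{-\alpha}$ for all $k\ge0$. A class has* entropy rate $\alpha$ *if $e_k(F)\le(k+1)^{-\alpha}$ for all $k\ge0$.*

Both conditions are upper bounds, so a class with rate $\alpha$ also has every smaller rate. Throughout, we write

$$\gamma=\alpha-\tfrac12,\qquad \theta_j=\frac{j-1}{2j}.$$

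Given noisy measurements $y=\Phi x+\zeta$, we use the decoder

$$\widehat x\in\arg\min_{z\in F}\|y-\Phi z\|_1,\tag{1}$$

which is a convex program when $F$ is convex. For $x\in F$ it satisfies $\|\Phi(x-\widehat x)\|_1\le2\|\zeta\|_1$.

### 2.2 Tools from convex geometry and probability

For a convex class $T$, let $\|v\|_T=\max_{x\in T}\langle v,x\rangle$. The *Gaussian width* is $w(T)=\mathbb E\|g\|_T$, where $g$ is a standard Gaussian vector. If $K$ is a symmetric convex body with polar $K^\circ$, then $\|\cdot\|_{K^\circ}$ is the norm with unit ball $K$. We use symmetrization, contraction and standard concentration inequalities [3, 4], together with the following facts.

**(F1)** A centered Gaussian vector $\xi$ with covariance at most $\sigma^2I$ obeys $\mathbb E\|\xi\|_T\le\sigma w(T)$. Hence $w(AT)\le\|A\|w(T)$. Also, $T\subset2w(T)\mathbb B$.

**(F2)** *Carl's inequality* [5]. If a convex class has rate $\alpha$, then $e_k(F)\le C(k+1)^{-\alpha}$.

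**(F3)** *Low $M^*$ estimate* [6]. For a convex class $T$, $c_k(T)\le Cw(T)/\sqrt{k+1}$.

**(F4)** *The $MM^*$ estimate* [7, Chapters 2–3]. For each symmetric convex body $K\subset\mathbb R^n$ there is a positive definite $A$ with $w(AK)\,w((AK)^\circ)\le Cn\log(en)$.

**(F5)** *Dudley's and Talagrand's inequalities* [4, Chapter 8]. If $\mathcal N(T,t)$ is the covering number at radius $t$, then $w(T)\le C\int_0^\infty\sqrt{\log\mathcal N(T,t)}\,dt$. If a random vector satisfies $\mathbb P(|\langle\xi,z\rangle|>t)\le3e^{-t^2}$ for all unit $z$ and all $t\ge1$, then $(\mathbb E\|\xi\|_T^2)^{1/2}\le Cw(T)$.

**(F6)** *Noncommutative Khintchine inequality* [8]. For matrices $Z_l$, independent standard Gaussian variables $g_l$, and integers $q\ge1$,

$$\Big(\mathbb E\Big\|\sum_l g_lZ_l\Big\|^{2q}\Big)^{1/q}\le Cq\max\Big\{\Big\|\sum_l Z_lZ_l^T\Big\|_{S_q},\Big\|\sum_l Z_l^TZ_l\Big\|_{S_q}\Big\},$$

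where $S_q$ denotes the Schatten norm.

**(F7)** [9] Independent positive semidefinite $k\times k$ matrices $W_i$ obey

$$\mathbb E\Big\|\sum_i W_i\Big\|\le2\Big\|\sum_i\mathbb EW_i\Big\|+C\log(ek)\,\mathbb E\max_i\|W_i\|.$$

**(F8)** *Hypercontractivity* [3]. Let $h$ be a Kronecker product of $j$ independent standard Gaussian or Rademacher vectors. Then $\mathbb Ehh^T=I$, and $(\mathbb E\|Xh\|^q)^{1/q}\le q^{j/2}\|X\|_{\rm F}$ for all matrices $X$ and $q\ge2$. For $j=D$, the Paley–Zygmund inequality then gives

$$\mathbb P\big(|\langle h,x\rangle|\ge\|x\|/2\big)\ge p:=\tfrac9{16}16^{-D}.\tag{2}$$

**(F9)** [10, 11] A list of $s$ real polynomials of degree at most $\nu\ge1$ in $m$ variables takes at most $(C\nu s)^m$ sign patterns in $\{-,0,+\}^s$.

## 3 Random Separable Measurement Matrices

### 3.1 Independent and projected patterns

Let $g_{i,d}\in\mathbb R^{N_d}$, for $i\le M$ and $d\le D$, be independent standard Gaussian vectors. The *independent Gaussian patterns* are

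$$\phi_i^0=g_{i,1}\otimes\dots\otimes g_{i,D}.$$

Replacing each entry of each factor by its sign gives the *independent Rademacher patterns*.

**Definition 3.1** *Let $r\ge1$. For each $i$, let $\Pi_i$ be an orthogonal projection on $\mathbb R^{N_1}$ of rank at most $r$ that is a Borel function of $(g_{i,2},\dots,g_{i,D})$. The function may depend on $i$. The vectors*

$$\phi_i=(\Pi_ig_{i,1})\otimes g_{i,2}\otimes\dots\otimes g_{i,D}$$

*are called* projected patterns of rank $r$.

Projected patterns are separable, independent and symmetric. They include the $\phi_i^0$ when $r\ge N_1$. If $\mathcal G$ is the $\sigma$-field generated by all the $\Pi_ig_{i,1}$ and all the $g_{i,d}$ with $d\ge2$, then

$$\phi_i=\mathbb E[\phi_i^0\mid\mathcal G].\tag{3}$$

By Jensen's inequality, the mean of a convex function of the $\phi_i$ can only increase when they are replaced by the $\phi_i^0$.

### 3.2 Comparison with global Gaussian measurements

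Our goal is to bound $\mathbb E\|\sum_i\phi_i\|_T$, which equals $\sqrt M\,w(T)$ for global Gaussian vectors. To argue by induction on $D$, we let a different matrix act on each pattern. Fix linear maps $B_1,\dots,B_M:\mathbb R^k\to H$ and a convex class $T\subset\mathbb R^k$. Set

$$\xi=\sum_{i=1}^MB_i^T\phi_i,\qquad a=\max_i\|B_i\|,\qquad b=\max_i\|B_i\|_{\rm F},\qquad \sigma=\Big\|\sum_iB_i^TB_i\Big\|^{1/2},$$

and $\ell=\lceil\log(ekM)\rceil$. The bounds below are trivial if all the $B_i$ vanish, so we assume otherwise. For nonnegative random variables $Y_1,\dots,Y_M$ we have

$$\mathbb E\max_iY_i\le e\max_i(\mathbb EY_i^\ell)^{1/\ell}.\tag{4}$$

The first lemma captures the benefit of projection.

**Lemma 3.1** *For $D=2$ and projected patterns of rank $r$,*

$$\mathbb E\|\xi\|_T\le C\big(\sigma+\ell a\sqrt r\big)\,w(T).$$

*Proof.* Write $\phi_i=u_i\otimes g_i$, with $u_i=\Pi_ig_{i,1}$ and $g_i=g_{i,2}$. Define

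$$R^2=\Big\|\sum_iB_i^T(u_iu_i^T\otimes I)B_i\Big\|.$$

We have $\mathbb Eu_iu_i^T=\mathbb E\Pi_i\preceq I$. Applying (F8) conditionally on $\Pi_i$ and then (4) gives $\mathbb E\max_i\|u_i\|^2\le C\ell r$. Hence (F7) yields

$$\mathbb ER^2\le2\sigma^2+C\ell^2a^2r.\tag{5}$$

Fix a unit vector $z\in\mathbb R^k$ and $t\ge1$. View $B_iz$ as an $N_1\times N_2$ matrix $X_i$, so that $\langle\xi,z\rangle=\sum_iu_i^TX_ig_i$ and $\sum_i\|X_i\|_{\rm F}^2\le\sigma^2$. Let $Q_i$ project onto the right singular vectors of $X_i$ with singular values above $\sigma/t$. Then $\sum_i\operatorname{rank}Q_i\le t^2$. By Cauchy–Schwarz and Gaussian concentration,

$$\Big|\sum_iu_i^TX_iQ_ig_i\Big|\le R\Big(\sum_i\|Q_ig_i\|^2\Big)^{1/2}\le3tR$$

with probability at least $1-e^{-t^2}$.

Let $Y=\sum_iu_i^TX_i(I-Q_i)g_i$ be the remainder, and let $\mu$ range over the singular values of all the matrices $X_i(I-Q_i)$. Each is at most $\sigma/t$. By (3), for $|\lambda|\le t/(2\sigma)$,

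$$\mathbb Ee^{\lambda Y}\le\prod_\mu(1-\lambda^2\mu^2)^{-1/2}\le e^{\lambda^2\sigma^2}.$$

Taking $\lambda=\pm t/(2\sigma)$ gives $\mathbb P(|Y|>3t\sigma)\le2e^{-t^2}$.

Since $R$ depends on neither $z$ nor $t$, the vector $\xi/(3R+3\sigma)$ satisfies the hypothesis of (F5). Cauchy–Schwarz gives $\mathbb E\|\xi\|_T\le C(\mathbb E(R+\sigma)^2)^{1/2}w(T)$, and (5) completes the proof. $\square$

**Lemma 3.2** *For $D\ge2$, projected patterns of rank $r$, and every real $n\ge1$,*

$$\mathbb E\|\xi\|_T\le C\Big[\sigma+\ell^D\Big(\frac b{\sqrt n}+a\,n^{(D-2)/2}\sqrt{\min(n,r)}\Big)\Big]w(T).$$

*Proof.* We use induction on $D$. Lemma 3.1 covers the case $D=2$, $r\le n$. In all other cases we split off the last dimension.

Write $H=H'\otimes\mathbb R^{N_D}$ and $B_iz=\sum_l(Z_{i,l}z)\otimes\delta_l$, where the $\delta_l$ are the canonical vectors. The matrices

$$A_i=\sum_lZ_{i,l}Z_{i,l}^T\qquad\text{and}\qquad B_i^TB_i=\sum_lZ_{i,l}^TZ_{i,l}$$

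both have trace at most $\min(b^2,ka^2)$. Let $Q_i$ be the spectral projection of $A_i$ for the eigenvalues above $a^2n$, so that $\operatorname{rank}Q_i\le b^2/(a^2n)$. Decompose

$$\xi=\xi'+\xi'',\qquad \xi'=\sum_iB_i^T(Q_i\otimes I)\phi_i.$$

*The term $\xi'$.* By (3), we may replace $\phi_i$ by $\phi_i^0=h_i\otimes g_{i,D}$. Conditionally on the $h_i$, the resulting sum is Gaussian with covariance $\sum_iW_i$, where

$$W_i=B_i^T(Q_ih_ih_i^TQ_i\otimes I)B_i.$$

Here $\mathbb EW_i\preceq B_i^TB_i$ and $\|W_i\|\le a^2\|Q_ih_i\|^2$. By (F8) and (4), $\mathbb E\max_i\|W_i\|\le C\ell^{D-1}b^2/n$. Thus (F1) and (F7) give

$$\mathbb E\|\xi'\|_T\le C\big(\sigma+\ell^{D/2}b/\sqrt n\big)w(T).$$

*The term $\xi''$.* Write $\phi_i=\widetilde\phi_i\otimes g_{i,D}$. Then

$$\xi''=\sum_i\widetilde B_i^T\widetilde\phi_i,\qquad \widetilde B_i=\sum_lg_{i,D}(l)\,(I-Q_i)Z_{i,l}.$$

Let $\widetilde a,\widetilde b,\widetilde\sigma$ be the parameters of the maps $\widetilde B_i$. The two matrices on the right side of (F6), applied to $\widetilde B_i$, have operator norm at most $a^2n$ and trace at most $ka^2$. Their $S_\ell$ norms are therefore at most $k^{1/\ell}a^2n\le ea^2n$. Also, $\mathbb E\widetilde B_i^T\widetilde B_i\preceq B_i^TB_i$. Using (F6), (F8) and (F7), respectively, together with (4), we obtain

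$$\mathbb E\widetilde a^2\le C\ell a^2n,\qquad \mathbb E\widetilde b^2\le C\ell b^2,\qquad \mathbb E\widetilde\sigma^2\le2\sigma^2+C\ell^2a^2n.\tag{6}$$

Now condition on all the $g_{i,D}$. If $D=2$, then $n<r$ and $\xi''$ is Gaussian with covariance $\sum_i\widetilde B_i^T\Pi_i\widetilde B_i\preceq\widetilde\sigma^2I$. The claim follows from (F1) and (6).

If $D\ge3$, the $\widetilde\phi_i$ are projected patterns of rank $r$ in $D-1$ dimensions. By induction, the conditional mean of $\|\xi''\|_T$ is at most

$$C\Big[\widetilde\sigma+\ell^{D-1}\Big(\frac{\widetilde b}{\sqrt n}+\widetilde a\,n^{(D-3)/2}\sqrt{\min(n,r)}\Big)\Big]w(T).$$

Take expectations using (6). The extra term $\ell a\sqrt n$ coming from $\widetilde\sigma$ is absorbed because $\sqrt n\le n^{(D-2)/2}$. $\square$

**Theorem 3.1** *Let $T\subset H$ be a convex class contained in a subspace of dimension at most $k$. Projected patterns of rank $r$ obey*

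$$\mathbb E\Big\|\sum_{i=1}^M\phi_i\Big\|_T\le C\Big(\sqrt M+\Lambda(k,r)\log^D(ekM)\Big)w(T),$$

*where*

$$\Lambda(k,r)=\begin{cases}k^{\theta_D},&k\le r^D,\\ r^{(D-1)/2}\,(k/r^D)^{\theta_{D-1}},&k>r^D.\end{cases}$$

*In both cases $\Lambda(k,r)\le k^{\theta_D}$.*

*Proof.* Let every $B_i$ be the same isometry onto the subspace, so that $a=1$, $b\le\sqrt k$ and $\sigma=\sqrt M$. Apply Lemma 3.2 with $n=k^{1/D}$ in the first case and $n=(k/r)^{1/(D-1)}$ in the second. $\square$

The price of separability is thus an additive term. It does not depend on the signal size or on the position of the subspace. Projection slows its growth once $k$ exceeds $r^D$.

## 4 CS Performance for Convex Signal Classes

### 4.1 Critical rates

For $1/2<\alpha<1$, define

$$\beta=\beta_D(\alpha)=\frac{\alpha-1/2}{(D-1)(1-\alpha)}.$$

The number $\alpha_D$ is the positive root of $(D-1)\alpha^2-(D-2)\alpha-\frac12=0$. Hence $\beta-\alpha$ has the same sign as $\alpha-\alpha_D$. We have $\beta=2\alpha-1$ at $\alpha=1-\frac1{2(D-1)}$ and $\beta=1$ at $\alpha=1-\frac1{2D}$, so

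$$1-\frac1{2(D-1)}<\alpha_D<1-\frac1{2D}.$$

**Theorem 4.1** *Allow finite or infinite signal lengths.*

*(a) If $\alpha>\alpha_D$, every convex class with rate $\alpha$ obeys $s_M(F)\le CM^{-\alpha}$ for all $M\ge1$.*

*(b) If $1-\frac1{2(D-1)}<\alpha\le\alpha_D$, every convex class with rate $\alpha$ obeys $s_M(F)\le CM^{-\beta}\log^{D+2}(2M)$ for all $M\ge1$.*

*(c) If $\frac12<\alpha\le\alpha_D$, there is a convex class $F\subset\ell_2(\mathbb N^D)$ with rate $\alpha$ such that $s_M(F)\ge cM^{-\beta}/\log(2M)$ for all $M\ge1$.*

Since $\beta\to0$ as $\alpha\downarrow1/2$, part (c) also shows that no positive power of $M$ can be guaranteed when $\alpha\le1/2$.

**Theorem 4.2** *Let the signal lengths be finite.*

*(a) Let $\alpha>1-\frac1{2D}$, and let the rows of $\Phi$ be $M$ independent Gaussian or Rademacher patterns. For each convex class $F$ with rate $\alpha$, with probability at least $1-e^{-cM}$, the decoder (1) obeys*

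$$\|x-\widehat x\|\le C\big(M^{-\alpha}+\|\zeta\|_1/M\big)\quad\text{for all }x\in F,\ \zeta\in\mathbb R^M.\tag{7}$$

*(b) Let $0<\alpha<1-\frac1{2D}$. For every $M$ there are signal lengths with the following property. For each distribution on separable matrices with $M$ rows, some convex class with rate $\alpha$ has $\operatorname{rad}(F,\Phi)\ge c$ with probability at least $0.99$.*

The proofs show that all the upper bounds in both theorems also hold for convex classes with entropy rate $\alpha$.

### 4.2 A multiscale decomposition

A general convex class has no given sparsifying basis. The next lemma supplies a substitute for wavelet scales. It is a variant of decompositions due to Milman and Pisier [7, 12], and we include a proof.

**Lemma 4.1** *Let $F\subset\mathbb R^N$ be a convex class with entropy rate $\alpha>1/2$. There are subspaces $V_0\subset V_1\subset\cdots$ with $\dim V_j=\min(2^j,N)$ whose orthogonal projections $P_j$ satisfy*

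$$w\big((P_j-P_{j-1})F\big)\le Cj2^{-j\gamma}\quad(j\ge1),\qquad \max_{x\in F}\|x-P_jx\|\le C(j+1)2^{-j\gamma}\quad(j\ge0).$$

*Proof.* Set $V_j=\mathbb R^N$ when $2^j\ge N$, and construct the other spaces in decreasing order. Suppose that $V_j$ has dimension $n$, where $m:=2^{j-1}<n\le2m$. Work inside $V_j$, and let $K=P_jF+m^{-\alpha}\mathbb B$. This body is covered by $2^m$ balls of radius $2m^{-\alpha}$.

Take $A$ from (F4), with eigenvalues $a_1\le\dots\le a_n$, and let $V_{j-1}$ be spanned by the first $m$ eigenvectors. By (F1),

$$w\big((P_j-P_{j-1})K\big)\le\frac{w(AK)}{a_m},\qquad \mathbb E\|P_{j-1}g\|_{K^\circ}\le a_m\,w\big((AK)^\circ\big).\tag{8}$$

Let $u$ be uniform on the unit sphere of $V_{j-1}$. Jensen's inequality, polar coordinates and the covering of $K$ give

$$\big(\mathbb E\|u\|_{K^\circ}\big)^{-m}\le\mathbb E\|u\|_{K^\circ}^{-m}=\frac{\operatorname{vol}(K\cap V_{j-1})}{\operatorname{vol}(\mathbb B\cap V_{j-1})}\le(4m^{-\alpha})^m.$$

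Hence $\mathbb E\|P_{j-1}g\|_{K^\circ}\ge cm^{\alpha+1/2}$. Multiplying the two inequalities in (8) and using (F4), we find

$$w\big((P_j-P_{j-1})K\big)\le Cn\log(en)\,m^{-\alpha-1/2}\le Cj2^{-j\gamma}.$$

The second claim follows by bounding the radius of each piece by twice its width and summing. $\square$

### 4.3 Proofs of the upper bounds

By (F2) and rescaling, we may assume that $F$ has entropy rate $\alpha$. We may also assume finite lengths. Indeed, by compactness, restriction to a large finite box changes every signal by at most $M^{-\alpha}$. Restriction does not increase entropy numbers, and separable vectors on the box remain separable when extended by zero.

**Step 1: the patterns.** Let $V\subset H$ be a subspace of dimension at most $r$, with orthogonal projection $P_V$. Put $\tau=\max_{x\in F}\|x-P_Vx\|$. Let $h_i=g_{i,2}\otimes\dots\otimes g_{i,D}$, and define $x(h_i)\in\mathbb R^{N_1}$ by $\langle u,x(h_i)\rangle=\langle u\otimes h_i,x\rangle$. We choose

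$$\Pi_i=\text{the orthogonal projection onto }\{x(h_i):x\in V\}.$$

These projections have rank at most $r$. The resulting patterns are i.i.d. and satisfy

$$\langle\phi_i,x\rangle=\langle\phi_i^0,x\rangle\qquad\text{for all }x\in V.\tag{9}$$

Let $\Phi$ have rows $\phi_i$. If $V=H$, then $\phi_i=\phi_i^0$.

**Step 2: a uniform deviation bound.** For $\epsilon>0$, let $T=F\cap\epsilon\mathbb B$ and $\psi(u)=\min(|u|,\epsilon)$. Define

$$\Delta=\max_{x\in T}\Big|\frac1M\sum_i\psi(\langle\phi_i,x\rangle)-\mathbb E\psi(\langle\phi_1,x\rangle)\Big|.$$

Write $\Psi=\sum_i\phi_i$. Symmetrization, contraction and the symmetry of the $\phi_i$ give $\mathbb E\Delta\le4\mathbb E\|\Psi\|_T/M$.

Let $J$ be the least integer with $2^J\ge M^{1+1/(2D)}$. With the projections of Lemma 4.1,

$$\|\Psi\|_T\le\|\Psi\|_{P_JT}+\sum_{j>J}\|\Psi\|_{(P_j-P_{j-1})F}.$$

Since $\theta_D(1+\frac1{2D})<\frac12$, we have

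$$(J+1)^{D+1}2^{J\theta_D}\le C\sqrt M.\tag{10}$$

Theorem 3.1 therefore bounds the mean of the first term by $C\sqrt M\,w(T)$. The entropy hypothesis gives $\log\mathcal N(T,t)\le Ct^{-1/\alpha}$, so Dudley's inequality gives $w(T)\le C\epsilon^{1-1/(2\alpha)}$.

For $j>J$, Theorem 3.1 and Lemma 4.1 bound the mean of the $j$th term by

$$C\big(\sqrt M+j^D\Lambda(2^j,r)\big)\,j2^{-j\gamma}.$$

Our choice of $J$ ensures that $\sum_{j>J}j2^{-j\gamma}\le CM^{-\gamma}$. Consequently,

$$\mathbb E\Delta\le C\Big(\epsilon\,(M^\alpha\epsilon)^{-1/(2\alpha)}+M^{-\alpha}+\frac\Sigma M\Big),\qquad \Sigma:=\sum_{j>J}j^{D+1}\Lambda(2^j,r)2^{-j\gamma}.\tag{11}$$

The series converges for both choices of parameters made below.

**Step 3: recovery.** Let $\kappa=p/2$, with $p$ as in (2), and set

$$\epsilon=C_0\big(M^{-\alpha}+\Sigma/M+\tau\big).\tag{12}$$

For $C_0$ large enough, we have $\epsilon\ge4\tau/\kappa$ and, by (11), $\mathbb E\Delta\le\kappa\epsilon/8$. Changing one pattern changes $\Delta$ by at most $\epsilon/M$. By the bounded differences inequality, $\Delta\le\kappa\epsilon/4$ with probability at least $1-e^{-cM}$.

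Let $x\in F$ with $\|x\|=\epsilon$. By (3), $\mathbb E|\langle\phi_1,v\rangle|\le\|v\|$ for every $v$. Together with (9) and (2), this gives

$$\mathbb E\psi(\langle\phi_1,x\rangle)\ge\mathbb E\psi(\langle\phi_1^0,P_Vx\rangle)-\tau\ge\kappa(\epsilon-\tau)-\tau\ge\kappa\epsilon/2.$$

On the event $\Delta\le\kappa\epsilon/4$, every such $x$ therefore has $\|\Phi x\|_1\ge\kappa\epsilon M/4$. Any longer vector in $F$ can be scaled to length $\epsilon$ within $F$. Hence

$$\|x\|\le\max\Big\{\epsilon,\ \frac4{\kappa M}\|\Phi x\|_1\Big\}\qquad\text{for all }x\in F.\tag{13}$$

In particular, $s_M(F)\le\epsilon$.

**Step 4: independent patterns.** Suppose that $\alpha>1-\frac1{2D}$, that is, $\gamma>\theta_D$. Take $V=H$, so that $\tau=0$. By (10),

$$\Sigma\le C(J+1)^{D+1}2^{J(\theta_D-\gamma)}\le CM^{1/2-\gamma}.$$

Thus $\epsilon\le CM^{-\alpha}$. Applying (13) to $(x-\widehat x)/2\in F$ proves (7).

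A Rademacher pattern is $(\pi/2)^{D/2}$ times the conditional expectation of $\phi_i^0$ given the signs of its factors. So (11) also holds for Rademacher patterns, as does (2). This proves Theorem 4.2(a), and Theorem 4.1(a) for $\alpha>1-\frac1{2D}$.

**Step 5: projected patterns.** Suppose that $1-\frac1{2(D-1)}<\alpha\le1-\frac1{2D}$, that is, $\theta_{D-1}<\gamma\le\theta_D$. Let $r$ be the least power of two with

$$r^{(D-1)(1-\alpha)}\ge M,$$

and take $V=V_{\log_2r}$. Then $r^{-\gamma}\le M^{-\beta}$, and Lemma 4.1 gives $\tau\le CM^{-\beta}\log(2M)$.

The function $\Lambda(k,r)k^{-\gamma}$ is nondecreasing for $k\le r^D$ and decays as a fixed power of $k$ afterwards. Its maximum is

$$r^{(D-1)/2-D\gamma}=r^{(D-1)(1-\alpha)}\,r^{-\gamma}\le CM^{1-\beta}.$$

It follows that $\Sigma\le CM^{1-\beta}\log^{D+2}(2M)$. By (12),

$$s_M(F)\le C\big(M^{-\alpha}+M^{-\beta}\log^{D+2}(2M)\big).$$

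The first term dominates, up to a constant, when $\alpha>\alpha_D$, and the second dominates otherwise. This completes the proof of Theorem 4.1(a) and (b). $\square$

### 4.4 Proofs of the lower bounds

The hard classes have two components. The first consists of a few large signals that correlate weakly with all separable measurements. The second consists of small low-rank tensors that cancel whatever those measurements see.

Let $H_n=(\mathbb R^n)^{\otimes D}$. Let $\mathcal P$ be the set of orthogonal projections onto spans of at most $M$ separable vectors in $H_n$. Denote by $L_{n,M}$ the closure of $\bigcup_{P\in\mathcal P}P\mathbb B$, and by $K_{n,M}$ its convex hull.

**Lemma 4.2** *Let $n\ge n_0(D)$ and $1\le M\le n^D$.*

*(i) For $0<t\le1$, the set $L_{n,M}$ is covered by $(n/t)^{CMn}$ balls of radius $t$.*

*(ii) $w(K_{n,M})\le C\sqrt{Mn\log n}$.*

*(iii) There are unit vectors $x_1,\dots,x_n\in H_n$ and a constant $C_1$ such that every $P\in\mathcal P$ obeys*

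$$\min_j\|Px_j\|\le\lambda_{n,M}:=C_1\sqrt{M\log n}\;n^{-D/2}.$$

*Proof.* A projection in $\mathcal P$ of rank $m\ge1$ equals $\Theta(\Theta^T\Theta)^{-1}\Theta^T$, where $\Theta$ has $m$ linearly independent separable columns. Its entries are ratios $f_{uv}/f_0$ of polynomials of degree at most $2Dm$ in the $Dmn$ entries of the factors, with $f_0=\det\Theta^T\Theta>0$.

Let $s$ range over a grid in $[-1,1]$ of spacing at most $tn^{-D}$. The signs of the polynomials $f_{uv}-sf_0$ determine every entry of the projection to within $tn^{-D}$, and hence the projection to within $t$ in operator norm. There are at most $Cn^{3D}/t$ such polynomials. By (F9), after summing over $m$, the set $\mathcal P$ has a $t$-net of size at most $(n/t)^{CMn}$. Covering the unit ball in the range of each net element proves (i).

Let $G$ be an $n^D\times q$ standard Gaussian matrix. For fixed $P$, the function $\|PG\|_{\rm F}$ is 1-Lipschitz in $G$ and has mean at most $\sqrt{Mq}$. Gaussian concentration and the net with $t=n^{-D}$ give

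$$\mathbb E\sup_{P\in\mathcal P}\|PG\|_{\rm F}\le\sqrt{Mq}+C\sqrt{Mn\log n}+n^{-D}\,\mathbb E\|G\|_{\rm F}.$$

The case $q=1$ proves (ii). For $q=n$, with positive probability the supremum is at most $C\sqrt{Mn\log n}$ and every column of $G$ has norm at least $n^{D/2}/2$. The normalized columns then satisfy $\sum_j\|Px_j\|^2\le CMn^{1-D}\log n$ for all $P\in\mathcal P$, which proves (iii). $\square$

**Lemma 4.3** *Let $\alpha>1/2$, and let $F$ be a finite Minkowski sum of convex classes. Suppose that each summand is assigned a level $j\ge0$, with at most two summands per level. Suppose also that a summand of level $j$ spans at most $2^j$ dimensions and has Gaussian width at most $2^{-j\gamma}$. Then $c_k(F)\le C(k+1)^{-\alpha}$ for all $k\ge0$.*

*Proof.* For $k<8$, use $w(F)\le C$ and (F1). Otherwise choose $J$ with $2^{J+3}\le k<2^{J+4}$. The summands of level at most $J$ span a space $Y$ of dimension at most $k/2$, and we measure a basis of $Y$. The set $F\cap Y^\perp$ lies in the projection onto $Y^\perp$ of the sum of the remaining summands. Its width is therefore at most $Ck^{-\gamma}$. By (F3), another $\lfloor k/2\rfloor$ measurements reduce its radius to $Ck^{-\gamma-1/2}$. $\square$

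*Proof of Theorem 4.1(c).* Let $n$ range over all sufficiently large powers of two, and set

$$M_n=\Big\lfloor\frac{n^{(D-1)(1-\alpha)}}{\sqrt{\log n}}\Big\rfloor,\qquad \rho_n=\frac{n^{-\gamma}}{\sqrt{\log n}}.$$

For large $n$ we have $1\le M_n\le n^{(D-1)/2}$ and $\lambda_{n,M_n}\le1/2$. With the vectors from Lemma 4.2(iii), define

$$F_n'=\rho_n\operatorname{conv}\{\pm x_1,\dots,\pm x_n\},\qquad F_n''=\rho_n\lambda_{n,M_n}K_{n,M_n}.$$

The first set spans at most $n$ dimensions and has width at most $Cn^{-\gamma}$. The second spans at most $n^D$ dimensions and, by Lemma 4.2(ii), has width at most

$$CM_n\sqrt{\log n}\;n^{1/2-\gamma-D/2}\le Cn^{-D\gamma}.$$

Place the spaces $H_n$ on disjoint cubes of $\mathbb N^D$, and let $F=\sum_n(F_n'+F_n'')$. The radii of the summands are summable, so $F$ is a convex class. After a constant rescaling, Lemma 4.3 applies to every partial sum, with levels $\log_2n$ and $D\log_2n$. The omitted cubes contribute a radius that tends to zero. Hence a constant multiple of $F$ has rate $\alpha$.

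Consider any $M$ separable measurements, and take the least admissible $n$ with $M_n\ge M$. The restrictions of the measurement vectors to the $n$th cube are separable. Let $P$ project onto their span, and choose $j$ with $\|Px_j\|\le\lambda_{n,M_n}$. The signal

$$x=\rho_n(x_j-Px_j)$$

belongs to $F_n'+F_n''$, has zero measurements, and has norm at least $\rho_n/2$.

By minimality, $n^{(D-1)(1-\alpha)}\le CM\sqrt{\log(2M)}$. Since $\beta\le\alpha<1$, we conclude that

$$\rho_n\ge cM^{-\beta}\log^{-(1+\beta)/2}(2M)\ge cM^{-\beta}/\log(2M).\qquad\square$$

The same bound holds for deterministic schemes that choose separable measurements adaptively. It suffices to apply the argument to the measurements that the scheme makes on the zero signal.

*Proof of Theorem 4.2(b).* By increasing $\alpha$ if necessary, we may assume that $0<\gamma<\theta_D$. Work in $H_n$, with $n$ a large power of two, and let $P$ project onto the row space of the random matrix. Since $\operatorname{tr}P\le M$, some canonical vector $x_0$ obeys $\mathbb E\|Px_0\|^2\le Mn^{-D}$. With probability at least $0.99$,

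$$\|Px_0\|\le\eta:=10\sqrt M\,n^{-D/2}.$$

Let $F=[-x_0,x_0]+\eta K_{n,M}$. For $n$ large enough, $\eta\le1/2$ and

$$w(\eta K_{n,M})\le CM\sqrt{\log n}\;n^{-D\theta_D}\le n^{-D\gamma}.$$

By Lemma 4.3, a constant multiple of $F$ has rate $\alpha$. On the event above, $x_0-Px_0$ belongs to $F$, has zero measurements, and has norm at least $1/2$. $\square$

## 5 CS Performance for Nonconvex Signal Classes

Models for moving objects and for signals of exactly low rank are not convex. Global Gaussian measurements recover every class with entropy rate $\alpha>1/2$ to within $O(M^{-\alpha})$; this known fact is the case $D=1$ of the chaining argument below. For separable measurements the critical rate grows linearly with $D$, and below it every power of $M$ can be lost.

**Theorem 5.1** *Let the signal lengths be finite.*

*(a) Let $\alpha>D/2$, and let the rows of $\Phi$ be $M$ independent Gaussian or Rademacher patterns. For each class $F$ with entropy rate $\alpha$, the bound (7) holds with probability at least $1-2e^{-cM}$.*

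*(b) Let $0<\alpha<D/2$. For every $M$ there is a class with entropy rate $\alpha$ on which any $M$ separable measurements, with any decoder, have worst-case error at least $c\log^{-\alpha}(2M)$.*

*Proof.* (a) Put $k_s=\lfloor p2^sM/32\rfloor$ for $s\ge0$. The set $F-F$ is covered by $4^{k_s}$ balls of radius $C(2^sM)^{-\alpha}$. For $x\in F-F$, let $\pi_sx$ be a nearest center at level $s$.

By (2) and Chernoff's inequality, a fixed vector $v$ satisfies $|\langle\phi_i,v\rangle|\ge\|v\|/2$ for at least $pM/2$ indices, except with probability $e^{-pM/8}$. This holds for all centers of level $0$ simultaneously, except with probability $e^{-pM/16}$.

For $s\ge1$ there are at most $e^{2^sM}$ increments $v=\pi_sx-\pi_{s-1}x$, each of norm at most $C(2^sM)^{-\alpha}$. Set $\nu_s=p/(8s^2)$ and $q_s=3\cdot2^s/\nu_s$. Call an index $i$ *bad* for $v$ if

$$|\langle\phi_i,v\rangle|>e\,q_s^{D/2}\|v\|.$$

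By (F8), each index is bad with probability at most $e^{-q_s}$. More than $\nu_sM$ indices are bad with probability at most $2^Me^{-3\cdot2^sM}$. A union bound shows that, except with probability $e^{-M}$, no increment at any level $s$ has more than $\nu_sM$ bad indices.

We have $\sum_s\nu_s\le p/4$. Hence, for each $x\in F-F$, at least $pM/4$ indices satisfy

$$|\langle\phi_i,x\rangle|\ge\frac{\|\pi_0x\|}2-CM^{-\alpha}\sum_{s\ge1}(s^22^s)^{D/2}2^{-s\alpha}\ge\frac{\|x\|}2-CM^{-\alpha}.$$

The series converges because $\alpha>D/2$. Thus $\|x\|\le C(M^{-\alpha}+\|\Phi x\|_1/M)$ on $F-F$, which gives (7).

(b) Take $n=(2M)^b$, where the integer $b$ is large in terms of $D$ and $\alpha$. Let $\rho=(\log n)^{-\alpha}$ and $\lambda=\lambda_{n,M}$. With the vectors from Lemma 4.2(iii), set

$$F=\rho\big(\{0,x_1,\dots,x_n\}+\lambda L_{n,M}\big).$$

By Lemma 4.2(i), there is a constant $C_2\ge1$ such that $(n/t)^{C_2Mn}$ balls of radius $\lambda t$ cover $F$ for all $0<t\le1$. Put $k_*=2C_2Mn\log_2n$. Since $\alpha<D/2$, a large enough $b$ ensures $\lambda\le k_*^{-\alpha}/2$. We then have

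$$e_k(F)\le\begin{cases}2\rho,&k<\log_2(n+1),\\ \lambda,&\log_2(n+1)\le k<k_*,\\ \lambda\,2^{-k/k_*},&k\ge k_*.\end{cases}$$

Each bound is at most $C(k+1)^{-\alpha}$, so a constant multiple of $F$ has entropy rate $\alpha$.

Given any $M$ separable measurements, let $P$ project onto their span and choose $j$ with $\|Px_j\|\le\lambda$. The signals $0$ and $\rho(x_j-Px_j)$ both belong to $F$ and have the same measurements. Their distance is at least $\rho/2\ge c\log^{-\alpha}(2M)$. $\square$

## 6 Related work

Kronecker measurement matrices for CS were studied by Rivenson and Stern [13], Jokar and Mehrmann [14], and Duarte and Baraniuk [1] through coherence and restricted isometry constants. Dasarathy et al. [15] obtained stronger guarantees for matrices with few nonzeros in each row and column. Cai and Zhang [16] analyzed separable measurements of low-rank matrices. Each of these results concerns a specific signal model.

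Matrices of independent patterns are also known as Khatri–Rao sketches. Chen and Jin [17] analyze them for constrained least squares. Beretta and Musco [18] prove that, for fixed $D$, they embed a $k$-dimensional subspace with $k$ times a polylogarithmic number of rows. Our classes have no bound on their dimension, and we need Theorem 3.1 when $k$ is much larger than $M$.

The closest results in spirit compare point samples with arbitrary linear measurements. Krieg and Ullrich [19] and Dolbeault, Krieg and Ullrich [20] showed that point samples attain the optimal $L_2$ rate on balls of separable reproducing kernel Hilbert spaces when that rate exceeds $1/2$; see [21] for a survey. Hinrichs et al. [22] found the critical rate $1/2$ for global Gaussian measurements of ellipsoids. Our formulation follows this line of work. We are not aware of earlier critical rates for separable measurements.

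Several ingredients of the proofs are borrowed. Steps 2 and 3 of Section 4.3 follow Mendelson's small-ball method [23], and Lemma 4.1 follows Milman and Pisier [7, 12]. Iteration of the noncommutative Khintchine inequality goes back to Haagerup and Pisier [24], and matrix Chernoff bounds are applied to independent patterns in [18]. Covering bounds like Lemma 4.2(i) were proved for low-rank tensors by Zhang and Kileel [25]. To our knowledge, the projected patterns, the comparison in Theorem 3.1 and the lower bound constructions are new.

## 7 Conclusions and Further Work

For a fixed number of dimensions, separate multiplexing preserves the recovery rate of every convex symmetric class whose rate exceeds $\alpha_D$. Above $1-1/(2D)$, random binary patterns suffice, and only the decoder needs to know the class. Between these two rates, knowledge of the class at the sensor can make the difference between the optimal rate and no guaranteed decay.

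Several questions remain. We have not settled the endpoints $\alpha=1-1/(2D)$ and $\alpha=D/2$, or the logarithmic factors for $\alpha\le\alpha_D$. For $D\ge3$ and $1/2<\alpha\le1-\frac1{2(D-1)}$, we have only a lower bound on the error. Our constants depend on $D$, and we have not optimized that dependence. Finally, the results count measurements only. The cost of computing the subspaces in Lemma 4.1 and of solving (1) depends on how the class is described.
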